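# Polynomial-time learning of sharply guarded event-recording automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin's algorithm $L^*$ infers a finite automaton from membership and equivalence queries in polynomial time. Grinchtein, Jonsson and Leucker adapted it to event-deterministic event-recording automata (EDERAs). Their algorithm is polynomial in the number $n$ of locations of a canonical, *sharply guarded*, automaton, but exponential in the alphabet size $s$ and in the bit length of the largest constant $K$. We remove both exponential dependencies. Our algorithm $PL^*_{sg}$ has the same teacher, uses hypotheses with at most $n$ locations, and runs in time polynomial in $n$, $s$, $\log K$ and the length of the counterexamples. We prove that its dependence on $K$ is optimal, and that its number of equivalence queries has the least order possible for a polynomial algorithm. A second algorithm, $PL^*_{z}$, replaces $n$ by the size of a zone exploration with subsumption, which can be exponentially smaller. At the price of a factor $sK$, both algorithms extend to a class of automata that need not be event-deterministic.

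*Keywords:* Model learning, Timed systems, Event-recording automata, Zones

## 1. Introduction

Verification and model-based testing need a model of the system under study. When the system is a black box, a model can be inferred from experiments. In Angluin's framework [4], a *Learner* asks a *Teacher* whether given words are accepted (membership queries) and whether a proposed automaton is correct (equivalence queries). Finite automata can be learned in this way in polynomial time.

For timed systems the Learner must also find the guards. Grinchtein, Jonsson and Leucker [11] studied this problem for event-recording automata [2], which have one clock for each action. They proved that every event-deterministic such automaton (EDERA) has a unique minimal *sharply guarded* equivalent. Let $n$ be its number of locations, $s$ the number of actions, $K$ a bound on the constants, and $m$ the length of the longest counterexample. Their algorithm $TL^*_{sg}$ asks at most $n$ equivalence queries and

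$$O\left(k\,n^2 m\,\ell\binom{s+K}{s}\right) \tag{1}$$

membership queries. Here $\ell=O(m+n)$, and $k\ge s(K^2/2)^s$ is the number of pairs of an action and a guard. The automaton itself can be written down with $O(ns(s\log K+\log n))$ bits, so (1) is exponential in its size.

In this paper we show that the same problem can be solved in polynomial time. We present two algorithms, $PL^*_{sg}$ and $PL^*_{z}$.

$PL^*_{sg}$ runs in time polynomial in $n$, $s$, $m$ and $\log K$, and its hypotheses are EDERAs with at most $n$ locations. It asks at most $n(s+1)$ equivalence queries and

$$O\big(n s^2(\log K+mn+m\log m)\big) \tag{2}$$

membership queries (Theorem 1). The binomial coefficient in (1) pays for a blind search for a clock valuation at which an action is enabled. We never perform this search. To *check* a proposed guard, we take a valuation from the guard itself. To *find* a new guard, we take one from a counterexample. The factor $k$ disappears because only guards found in this way enter the observation table.

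Two lower bounds complement this result (Theorem 2). The term $ns^2\log K$ in (2) is necessary. Moreover, a Learner that asks at most $(n-s)(s-1)$ equivalence queries needs more than $\binom{s+K}{s}$ queries in total. Thus the binomial coefficient cannot be avoided with the $n$ equivalence queries of $TL^*_{sg}$.

$PL^*_{z}$ learns automata that need not be sharply guarded. Its running time is polynomial in $s$, $m$, $\log K$ and the largest number $z$ of symbolic states that a forward reachability analysis with subsumption can produce on the target (Theorem 3). There are targets with $z=2$ and $n=K+1$.

Finally, event-determinism can be weakened to the requirement that competing guards do not touch. This holds for every deterministic automaton with non-strict guards. The algorithms remain polynomial in the number of clocks, and the number of membership queries grows by a factor $O(sK)$ (Theorem 4).

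*Related work.* The closest work is [11]. From it we take the model, the canonical form, the use of an *Assistant* between Learner and Teacher, and the closure of zones under minimum and maximum. That paper already learns a guard by binary search once an enabling valuation is known. It also gives an algorithm $TL^*_{nsg}$ for smaller EDERAs, whose worst case exceeds (1), and a region-based algorithm $TL^*_s$ for all deterministic event-recording automata.

Timed decision trees are used for this class in [12], and for a larger one in [13]. Lin et al. [15] give a polynomial algorithm, but, as explained in [17], their Teacher answers questions about the syntax of one particular automaton. Majumdar, Mukherjee and Raskin [17] use semantic queries and minimize the number of locations. They work over the exponentially large alphabet of simple guards. The algorithms for general deterministic timed automata [20,21] have bounds exponential in the number of clocks, while [3,10] treat one clock. Bruyère et al. [8] implement symbolic queries by polynomially many concrete ones for a class of Mealy machines with timers, but their overall bound is factorial in the number of timers. We know of no earlier polynomial-time algorithm for the problem solved by $TL^*_{sg}$. If neither time nor the size of hypotheses is limited, the halving algorithm [5,16] learns any finite class with few queries. Our concern is to bound these resources as well.

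Taking letters of a large alphabet from counterexamples is familiar from symbolic automata [6,18]. There any letter may be queried after any prefix, whereas here the prefix restricts the clock values. We analyse counterexamples by the binary search of Rivest and Schapire [19]. In $PL^*_z$ we use the subsumption relation of [14], and we correct one transition per counterexample, in the spirit of [7]. The lower bounds are adversary arguments in the style of [5].

*Structure of the paper.* Sections 2 and 3 fix the notation and the learning problem. Section 4 presents $PL^*_{sg}$ and the lower bounds. Section 5 presents $PL^*_z$, and Section 6 relaxes event-determinism. Section 7 concludes.

## 2. Preliminaries

Fix an alphabet $\Sigma$ of size $s$ and an integer $K\ge1$. In $O$-bounds, $\log x$ stands for $\max(1,\log_2x)$. Every $b\in\Sigma$ has a clock $x_b$. A *valuation* assigns a nonnegative real to each clock, and valuations are ordered pointwise.

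A *timed word* is a sequence $(a_1,t_1)\dots(a_r,t_r)$ with $a_i\in\Sigma$ and $0=t_0\le t_1\le\dots\le t_r$. Its $i$th valuation is given by $\gamma_i(x_b)=t_i-t_j$, where $j$ is the last position before $i$ with $a_j=b$, or $j=0$ if there is none. The actions and valuations determine the time stamps, so we also write the word as $(a_1,\gamma_1)\dots(a_r,\gamma_r)$. The empty word is $\lambda$.

The *level* of a real $x\ge0$ is

$$\operatorname{lev}(x)=\begin{cases}2x & \text{if } x\in\{0,\dots,K\},\\ 2\lfloor x\rfloor+1&\text{if } x<K \text{ is not an integer},\\ 2K+1&\text{if } x>K.\end{cases}$$

A *cell* is the set of valuations with a prescribed level for each clock. A *guard* is a set

$$\{\gamma : lo_b\le \operatorname{lev}(\gamma(x_b))\le hi_b\text{ for all } b\in\Sigma\},$$

where $0\le lo_b\le hi_b\le 2K+1$ and $lo_b\le 2K$. Thus guards are the satisfiable conjunctions of strict or non-strict bounds on single clocks with constants at most $K$, except that $x_b>K$ is not used. To admit that bound, increase $K$ by one. Every guard is a union of cells.

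A nonempty set $F$ of valuations lies in a least guard, denoted $\operatorname{hull}(F)$, with

$$lo_b=\min\Big(2K,\ \min_{\gamma\in F}\operatorname{lev}(\gamma(x_b))\Big),\qquad hi_b=\max_{\gamma\in F}\operatorname{lev}(\gamma(x_b)). \tag{3}$$

A *guarded word* is a sequence $u=(a_1,g_1)\dots(a_r,g_r)$ in which each $g_i$ is a guard or a cell. A timed word $w=(a_1,\gamma_1)\dots(a_r,\gamma_r)$ *satisfies* $u$, written $w\models u$, if $\gamma_i\in g_i$ for all $i$. Each timed word satisfies exactly one word made of cells, its *cell word*.

The *postcondition* $sp(u)$ is the set of all $\gamma$ such that $w(a,\gamma)$ is a timed word for some $w\models u$. It does not depend on $a$, and it is nonempty exactly when $u$ is satisfiable.

A *zone* is a set defined by a conjunction of strict or non-strict integer bounds on clocks and differences of clocks. Two valuations are *region equivalent* if they lie in the same cell and order the fractional parts of the clocks with value at most $K$ in the same way. We write $Z\sqsubseteq Z'$ if every valuation in $Z$ is region equivalent to one in $Z'$. The *grid* consists of the valuations whose values are multiples of $1/(s+1)$.

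We use the following standard facts [1,9,11].

**Proposition 1.**

(a) *$sp(u)$ is a zone. In polynomial time, with constants in binary, one can compute it and find a rational timed word satisfying $u$ if there is one. Given $a$ and a rational $\gamma\in sp(u)$, one can likewise find a timed word $w(a,\gamma)$ with $w\models u$.*

(b) *Zones are convex and closed under pointwise minimum and maximum.*

(c) *Every valuation can be rounded to a grid valuation that belongs to exactly the same zones.*

(d) *If $sp(u)\sqsubseteq sp(u')$, then $sp(uv)\sqsubseteq sp(u'v)$ for every guarded word $v$. In particular, if $uv$ is satisfiable, so is $u'v$.*

For (a), the conditions on the time stamps form a system of difference constraints. The closure in (b) is [11, Proposition 1]. For (c), keep the integer parts and replace the $i$th smallest distinct nonzero fractional part by $i/(s+1)$. Part (d) holds because region equivalence is compatible with guards, cells, resets and the passage of time.

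## 3. Event-recording automata

**Definition 2.** A *deterministic event-recording automaton* (DERA) $D$ consists of a finite set of locations, an initial location $l_0$, and transitions $(l,a,g,l')$, where $a\in\Sigma$ and $g$ is a guard. Two distinct transitions *compete* if they have the same source and action. Competing transitions must have disjoint guards. We call $D$

- *event-deterministic* (an EDERA) if no two transitions compete;
- *separated* if, for any two competing transitions, neither guard meets the topological closure of the other. □

A *path* of $D$ is a guarded word that labels a sequence of transitions starting in $l_0$. The language $\mathcal L(D)$ consists of the timed words that satisfy a path. Thus, throughout this paper, all locations are accepting and $\mathcal L(D)$ is prefix-closed. The EDERAs of [11] are those of ours whose guards are non-strict. Every EDERA is separated.

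As in [11], the Learner knows $\Sigma$ and $K$. A *membership query* asks whether a timed word is in $\mathcal L(D)$. An *equivalence query* proposes a hypothesis $H$. The Teacher answers *yes* if $\mathcal L(H)=\mathcal L(D)$, which ends the learning. Otherwise it returns an arbitrary timed word on which the two languages differ. We write $m$ for the greatest length of such a counterexample.

Timed words with the same cell word are treated alike by every DERA. By Proposition 1(a), a counterexample can therefore be replaced by one with time stamps of polynomial bit length. Our time bounds do not include reading the cell word off the Teacher's answer.

## 4. Learning event-deterministic automata

We first describe the canonical form of [11] as a language of guarded words. We then show that membership in this language can be decided with polynomially many timed queries, and build the Learner on top of that procedure.

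### 4.1. Sharp words

With Section 6 in mind, we let $D$ be any separated DERA in this subsection.

**Definition 3.** The set $S$ of *sharp words* of $D$, and a location $loc(u)$ for each $u\in S$, are defined inductively.

- $\lambda\in S$ and $loc(\lambda)=l_0$.
- Let $u\in S$, let $(loc(u),a,g,l')$ be a transition with $sp(u)\cap g\ne\emptyset$, and put $h=\operatorname{hull}(sp(u)\cap g)$. Then $u(a,h)\in S$ and $loc(u(a,h))=l'$.

A valuation $\gamma\in sp(u)$ is a *witness* for $(u,a)$ if $w(a,\gamma)\in\mathcal L(D)$ for some $w\models u$. □

In the inductive step, $g$ is a guard containing $sp(u)\cap g$. Hence

$$h\subseteq g\qquad\text{and}\qquad sp(u)\cap h=sp(u)\cap g. \tag{4}$$

In particular, competing transitions give disjoint guards $h$, and $loc$ is well defined.

**Lemma 4.**

(a) *Sharp words correspond bijectively to satisfiable paths. A sharp word $u$ is satisfied by the same timed words as its path, and this path ends in $loc(u)$.*

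(b) *For $u\in S$, the witnesses for $(u,a)$ form the union of the sets $sp(u)\cap g$, where $g$ ranges over the guards of the $a$-transitions from $loc(u)$. The nonempty ones among these sets are the connected components of the union. One membership query decides whether a given $\gamma\in sp(u)$ is a witness.*

(c) *$S$ is regular, and depends only on $\mathcal L(D)$ and $K$.*

**Proof.** Part (a) follows from (4) by induction on the length.

By (a), every $w\models u$ leads $D$ to $loc(u)$. So a timed word $w(a,\gamma)$ with $w\models u$ is accepted exactly when $\gamma$ lies in the guard of an $a$-transition from $loc(u)$, whichever $w$ is chosen. The finitely many sets $sp(u)\cap g$ are convex, and none meets the closure of another. This proves (b).

By (b), the sharp extensions $u(a,h)$ of $u$ are obtained by taking the hulls of the components of the set of witnesses. That set is determined by $u$, $a$ and $\mathcal L(D)$. By induction, $S$ is determined by $\mathcal L(D)$ and $K$. Finally, $\operatorname{hull}(sp(u)\cap g)$ depends only on $g$ and the cells met by $sp(u)$. By Proposition 1(d), the set $\{v:uv\in S\}$ therefore depends only on $loc(u)$ and the regions met by $sp(u)$. There are finitely many possibilities, so $S$ is regular. □

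Let $n$ and $e$ be the numbers of states and transitions of the minimal deterministic finite automaton for $S$, without a rejecting sink. Then $n-1\le e$, and $e\le ns$ if $D$ is event-deterministic.

By Lemmas 3, 8 and 10 of [11], an EDERA is sharply guarded in the sense of that paper exactly when each of its paths $u(a,g)$ has $sp(u)\cap g\neq\emptyset$ and $g=\operatorname{hull}(sp(u)\cap g)$. This says that its set of paths is $S$. So our $n$ is the number of locations of the minimal sharply guarded EDERA, which is the parameter in (1). If $D$ has non-strict guards, then the zones $sp(u)\cap g$ are closed, and all guards in sharp words are non-strict too.

### 4.2. Finding and checking guards

Let $u\in S$ and let $\gamma$ be a witness for $(u,a)$. By Proposition 1(c), we may assume that $\gamma$ is on the grid. Let $g$ be the unknown guard containing $\gamma$ among those of the $a$-transitions from $loc(u)$. Put $Z=sp(u)$ and $F=Z\cap g$.

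A *test* decides, for a given $\beta\in Z$, whether $\beta\in F$. If $D$ is event-deterministic, then $F$ is the set of all witnesses, and a test is one membership query.

**Lemma 5.** *For a clock $x_b$ and a level $c$, each of the following questions can be answered in polynomial time with at most one test.*

(i) *Is there $\beta\in F$ with $\operatorname{lev}(\beta(x_b))\le c$?*

(ii) *Is there $\beta\in F$ with $\operatorname{lev}(\beta(x_b))\ge c$?*

**Proof.** For (i), let $A$ be the set of grid valuations $\beta\in Z$ with $\beta\le\gamma$ and $\operatorname{lev}(\beta(x_b))\le c$. This set is finite and closed under maximum. So it is empty or has a greatest element $\beta^*$. After scaling by $s+1$, it is the set of integer solutions of a known system of difference constraints. A shortest-path computation therefore decides emptiness and finds $\beta^*$.

We claim that the answer to (i) is *yes* exactly when $A\neq\emptyset$ and $\beta^*\in F$. The condition is clearly sufficient. Conversely, let $\beta\in F$ have $\operatorname{lev}(\beta(x_b))\le c$. By Proposition 1(c), we may take $\beta$ on the grid. By Proposition 1(b), $\mu=\min(\beta,\gamma)$ lies in $F$, and hence in $A$. Thus $\mu\le\beta^*\le\gamma$. Both $\mu$ and $\gamma$ lie in $g$, which is a product of intervals. So $\beta^*\in Z\cap g=F$.

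For (ii), use the grid valuations $\beta\in Z$ with $\beta\ge\gamma$ and $\operatorname{lev}(\beta(x_b))\ge c$. This set is closed under minimum, and the grid has no infinite descending chain. So the set is empty or has a least element. The same argument applies with the order reversed. □

The Assistant offers two procedures.

**Lemma 6.** *Let $u\in S$.*

(a) *Given a witness $\gamma$ for $(u,a)$, a procedure $\mathit{extend}(u,a,\gamma)$ finds the unique letter $(a,h)$ with $u(a,h)\in S$ and $\gamma\in h$, using $O(s\log K)$ tests.*

(b) *Given a word $v$ of actions and guards, one can decide whether $uv\in S$ with at most $|v|$ membership queries and $4s|v|$ tests.*

*Both procedures take polynomial time.*

**Proof.** (a) We need $h=\operatorname{hull}(F)$. By (3) and Lemma 5, each of its $2s$ bounds can be found by binary search among the $2K+2$ levels.

(b) We check the letters of $v$ from left to right and stop at the first failure. It thus suffices to treat $v=(a,h)$. If $sp(u)\cap h=\emptyset$, the answer is *no*. Otherwise choose any grid valuation $\gamma\in sp(u)\cap h$ and ask whether it is a witness. If $u(a,h)$ is sharp, then by (4) *every* valuation in $sp(u)\cap h$ is a witness. So if $\gamma$ is not one, the answer is *no*.

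Suppose that $\gamma$ is a witness, and define $g$ and $F$ from it as above. Since $\gamma\in h$, (4) shows that only the transition with guard $g$ can give rise to $(a,h)$. Hence $u(a,h)\in S$ exactly when $h=\operatorname{hull}(F)$. Each of the $2s$ bounds of $h$ is checked by at most two questions of Lemma 5. □

### 4.3. Algorithm $PL^*_{sg}$

We use $\sigma$ for a letter $(a,h)$. The Learner maintains

- a prefix-closed set $U\subseteq S$, which represents locations;
- a set $E\subseteq S$ of words $u\sigma$ with $u\in U$, which represents transitions;
- a set $V$ of suffixes.

For $u\in U\cup E$, let $row(u)=\{v\in V:uv\in S\}$. The words in $U$ always have pairwise different rows. When every word in $E$ has the row of some word in $U$, the Learner forms a hypothesis $H$. Its locations are the words in $U$, and $\lambda$ is initial. For each $u\sigma\in E$, it has a transition labelled $\sigma$ from $u$ to the word $u'\in U$ with $row(u')=row(u\sigma)$.

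By (4), $H$ is a separated DERA. It is event-deterministic if $D$ is, and its guards are non-strict if those of $D$ are.

Given a counterexample $w=(a_1,\gamma_1)\dots(a_r,\gamma_r)$, let $j$ be the length of the longest prefix of $w$ that $H$ accepts. We call the run

$$\lambda=u_0\xrightarrow{\sigma_1}u_1\xrightarrow{\sigma_2}\cdots\xrightarrow{\sigma_j}u_j \tag{5}$$

of $H$ on this prefix the *maximal run* on $w$. In Algorithm 1, membership in $S$ is decided by Lemma 6(b), and table entries are stored once computed.

**Algorithm 1** $PL^*_{sg}$

```
 1  U := {λ};  E := ∅;  V := ∅
 2  loop
 3     while some word of E has a row different from all rows of U
 4        add that word to U
 5     submit H;  if the answer is yes, return H
 6     let w be the counterexample and (5) the maximal run on w
 7     π := σ_1 … σ_j
 8     if π ∈ S then
 9        σ := extend(π, a_{j+1}, γ_{j+1})
10        if u_j σ ∈ S then add u_j σ to E and go to line 3
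11        π := π σ
12     for 0 ≤ i ≤ j, let v_i denote π without its first i letters,
          and α(i) the truth value of "u_i v_i ∈ S"
13     find by binary search an i < j with α(i) ≠ α(i+1)
14     add v_{i+1} to V
```

**Lemma 7.** *All steps of Algorithm 1 are well defined. After each counterexample, $E$ or $U$ grows before the next equivalence query. The set $U$ grows whenever line 14 is executed.*

**Proof.** Suppose that $\pi\in S$ in line 8. The prefix of $w$ of length $j$ satisfies $\pi$, so both $D$ and $H$ accept it. Since $w$ is a counterexample, $j<r$. Hence $H$ rejects $w$ and $D$ accepts it. By prefix-closure, $\gamma_{j+1}$ is a witness for $(\pi,a_{j+1})$, as line 9 requires.

The guard of $\sigma$ contains $\gamma_{j+1}$, and $H$ cannot read $(a_{j+1},\gamma_{j+1})$ from $u_j$. So $u_j\sigma\notin E$, and a word added in line 10 is new.

Line 12 can be reached in two ways. If the condition in line 8 failed, then $\alpha(0)$ is false, while $\alpha(j)$ is true because $u_j\in S$. If line 11 was executed, then $\alpha(0)$ is true by the choice of $\sigma$, while $\alpha(j)$ is false because $u_j\sigma\notin S$. In both cases $\alpha(0)\ne\alpha(j)$, so line 13 succeeds.

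Since $u_iv_i=(u_i\sigma_{i+1})v_{i+1}$, the suffix $v_{i+1}$ distinguishes the word $u_i\sigma_{i+1}\in E$ from $u_{i+1}$. Before line 14, $u_{i+1}$ was the only word in $U$ with the same row as $u_i\sigma_{i+1}$. Afterwards there is none, so line 4 enlarges $U$. □

**Example 8.** Let $\Sigma=\{a\}$ and $K=100$. Let $D$ be a cycle of two transitions, labelled $\sigma=(a,x_a=37)$ and $\tau=(a,5\le x_a\le60)$. The first hypothesis accepts only $\lambda$. The counterexample $(a,37)$ supplies a witness for $\sigma$, and the second hypothesis is a $\sigma$-loop. Suppose that the next counterexample has time stamps $37$ and $50$. Line 9 finds $\tau$. Since $\sigma\tau\in S$ and $\tau\notin S$, the suffix $\tau$ enters $V$, and $\sigma$ becomes a location. If the Teacher repeats this counterexample, $\sigma\tau$ enters $E$. It has the row of $\lambda$, and the fourth hypothesis is $D$. □

### 4.4. Complexity

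**Theorem 1.** *Let $D$ be an EDERA whose minimal sharply guarded equivalent has $n$ locations and $e\le ns$ transitions. Then $PL^*_{sg}$ returns an EDERA equivalent to $D$ in time polynomial in $n$, $s$, $m$ and $\log K$. Every hypothesis is an EDERA with at most $n$ locations. The algorithm asks at most $e+n$ equivalence queries and*

$$O\big(es(\log K+mn+m\log m)\big)$$

*membership queries.*

**Proof.** The words in $U$ have different rows, so they reach different states of the minimal automaton for $S$. The words in $E$ then end with different transitions of that automaton. Hence $|U|\le n$ and $|E|\le e$. By Lemma 7, there are at most $e+n-1\le2e$ counterexamples, and $|V|\le n-1$. The algorithm therefore stops, and it stops only with a correct hypothesis.

The table has at most $(e+1)(n-1)$ entries. Each concerns a word known to be sharp and a suffix of length at most $m$. By Lemma 6(b), it costs $O(sm)$ queries and tests. Each counterexample causes $O(\log m)$ further decisions of this kind and at most one call of $\mathit{extend}$. The total number of queries and tests is

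$$O\big(en\cdot sm+e(sm\log m+s\log K)\big),$$

and each test is one membership query.

Since $U$ is prefix-closed, its words have length less than $n$. So all words handled have length at most $n+m$. The time bound follows from Proposition 1(a) and Lemma 6. □

As with $TL^*_{sg}$, the Teacher may accept a hypothesis that is not itself sharply guarded. We now turn to the lower bounds.

**Theorem 2.** *Let $n>s\ge2$, $R=(n-s)(s-1)$ and $B=\binom{s+K}{s}$. Consider any deterministic Learner for minimal sharply guarded EDERAs with $n$ locations and non-strict guards. It may use unlimited time and propose arbitrary timed languages. Each of the following holds for some target and some Teacher whose counterexamples have length less than $n$.*

(a) *The Learner asks more than $R$ equivalence queries, or more than $B$ queries in total.*

(b) *The Learner asks at least $Rs\,(\log_3(1+K/s)-1)$ queries in total.*

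**Proof.** Let $\Sigma=\{b_0,\dots,b_{s-1}\}$ and take locations $l_0,\dots,l_{n-1}$. The *spine* consists of the transitions $(l_j,b_{j\bmod s},\mathit{true},l_{j+1})$ for $0\le j\le n-2$. A *slot* is a pair $(j,a)$ with $s-1\le j\le n-2$ and $a\ne b_{j\bmod s}$. There are $R$ slots.

After $j\ge s-1$ steps along the spine, the clocks were last reset at $s$ different positions, counting position $0$. Name them $y_1,\dots,y_s$, from the oldest to the most recent. The postcondition is $y_1\ge\dots\ge y_s\ge0$. Let $P_j$ be the set of its integer points with coordinates at most $K$, so that $|P_j|=B$.

To *fill* the slot $(j,a)$ is to add an $a$-transition from $l_j$ to $l_{n-1}$, with guard $\{p\}$ or $\{\gamma:\gamma\le p\}$ for some $p\in P_j$. Every guard used is the hull of its intersection with the postcondition. So any automaton obtained by filling some of the slots is sharply guarded. It is minimal, since the longest sequence of transitions from $l_j$ has length $n-1-j$.

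(a) We use the guards $\{p\}$. Filling $(j,a)$ with $p$ adds a nonempty set $X(j,a,p)$ of words of length $j+1$ to the language. These sets are pairwise disjoint. The Teacher starts with all slots empty and keeps a list of forbidden triples.

A membership query is answered according to the current automaton. If the word lies in $X(j,a,p)$ and the slot $(j,a)$ is empty, then $(j,a,p)$ becomes forbidden.

For an equivalence query, the Teacher picks an empty slot $(j,a)$, a point $p$ such that $(j,a,p)$ is not forbidden, and a word $w\in X(j,a,p)$. If the hypothesis contains $w$, the triple becomes forbidden. Otherwise the slot is filled with $p$. In both cases $w$ is returned.

All answers remain correct for every later automaton. Each query forbids at most one triple, and only equivalence queries fill slots, one at a time. So the Teacher can refute every hypothesis as long as there have been at most $R$ equivalence queries and at most $B$ queries in total.

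(b) We fill every slot with a guard $\{\gamma:\gamma\le p\}$. This gives $B^R$ automata. Each is specified by $Rs$ *parameters*, the coordinates of the points $p$. Consider a timed word that follows the spine to $l_j$ and then reads $a$ at the valuation with $y_1=\dots=y_i=c$ and $y_{i+1}=\dots=y_s=0$. It is accepted exactly when the point $p$ of the slot $(j,a)$ has $p(y_i)\ge c$. Thus every threshold on a parameter is expressed by a word of length less than $n$.

The Teacher keeps a set $\mathcal C$ of these automata, all consistent with its answers, and starts with the whole family. Before each query it repeats the following step as long as possible. If some parameter is not constant on $\mathcal C$, but takes one value on at least a third of $\mathcal C$, then $\mathcal C$ is restricted to that value. This happens at most $Rs$ times in the whole interaction.

A membership query is answered as by at least half of $\mathcal C$. At an equivalence query with $|\mathcal C|\ge2$, some parameter is not constant, and each of its values has a share of less than $1/3$. So some threshold on this parameter holds for a share between $1/3$ and $2/3$. The Teacher returns the corresponding word, and keeps the automata that disagree with the hypothesis on it.

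Each restriction and each query retains at least a third of $\mathcal C$, and *yes* is answered only when $|\mathcal C|=1$. If $q$ queries are asked, then $3^{q+Rs}\ge B^R$. The claim follows from $B\ge(1+K/s)^s$. □

For $s\ge3$ and $n\ge2s$ we have $R\ge n$, so (a) applies to every Learner with at most $n$ equivalence queries. The ratio between our bound $n(s+1)$ and $R$ tends to $1$ as $s$ and $n/s$ grow. For $n\ge2s$ and $K\ge9s^2$, the bound in (b) is $\Omega(ns^2\log K)$. This matches the only term of (2) that depends on $K$.

## 5. Learning non-sharply guarded automata

A sharply guarded automaton can be much larger than the target. Reachability analysis faces a similar growth, and reduces it by discarding zones that are subsumed by earlier ones. We show that a Learner can do the same, although it does not see the locations of $D$.

### 5.1. Explorations

**Definition 9.** For $u,u'\in S$, we say that $u'$ *covers* $u$ if $loc(u)=loc(u')$ and $sp(u)\sqsubseteq sp(u')$. An *exploration* is a sequence of sharp words that starts with $\lambda$, in which every later word extends an earlier one by one letter and is covered by no earlier one. Let $z(D)$ be the greatest length of an exploration. □

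By Lemma 4(a), $z(D)$ is the largest number of pairs of a location and a zone that a forward search of $D$ can collect, in any search order, if it discards every pair covered by an earlier one. It is at most the size of the zone automaton of [11, Lemma 12], since paths leading to the same node of that automaton cover each other by [11, Lemma 3].

**Example 10.** Let $\Sigma=\{a,b\}$, and let $D$ have one location with an $a$-loop guarded by $x_a\ge1\wedge x_b\le K$. The loop can be taken at most $K$ times, so $n=K+1$. After $j$ iterations, where $1\le j\le K$, the postcondition is $j\le x_b-x_a\le K$. These zones decrease with $j$, and hence $z(D)=2$. □

### 5.2. Algorithm $PL^*_z$

The Learner keeps $U$ and $E$ as before, but $U$ is now a list and there is no table. Each $u\sigma\in E$ carries a *pointer* to an element of $U$, which is the target of the corresponding transition of $H$. A pointer starts at $\lambda$ and only moves forward in the list.

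Let $u\in S$ and let $v$ be a cell word. Since guards are unions of cells, it makes sense to ask whether $D$ can read $v$ from $loc(u)$, by following transitions whose guards contain the successive cells. Put $val(u,v)=\bot$ if $uv$ is unsatisfiable. Otherwise put $val(u,v)=1$ if $D$ can read $v$ from $loc(u)$, and $val(u,v)=0$ if it cannot. In the satisfiable case, $val(u,v)$ is the answer to a membership query for any timed word satisfying $uv$.

**Algorithm 2** $PL^*_z$

```
 1  U := (λ);  E := ∅
 2  loop
 3     submit H;  if the answer is yes, return H
 4     let w be the counterexample and (5) the maximal run on w
 5     for 0 ≤ i ≤ j, let v_i denote the cell word of w without its
          first i letters, and α(i) the value val(u_i, v_i)
 6     if α(j) = α(0) then
 7        choose γ ∈ sp(u_j) in the cell of γ_{j+1}
 8        σ := extend(u_j, a_{j+1}, γ)
 9        add u_j σ to E, with a pointer to λ
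10     else
11        find by binary search an i < j with α(i) = α(0) ≠ α(i+1)
12        if u_{i+1} is the last element of U, append u_i σ_{i+1} to U
13        move the pointer of u_i σ_{i+1} to the next element of U
```

**Lemma 11.** *Lines 7–9 are well defined and add a new word to $E$. For the index found in line 11, $u_{i+1}$ does not cover $u_i\sigma_{i+1}$.*

**Proof.** The value $\alpha(0)$ is $1$ if $w\in\mathcal L(D)$ and $0$ otherwise. If $j=|w|$, then $H$ accepts $w$, so $\alpha(0)=0$, while $\alpha(j)=val(u_j,\lambda)=1$. Hence in line 7 we have $j<|w|$, and consequently $\alpha(j)=\alpha(0)=1$.

It follows that $sp(u_j)$ meets the cell of $\gamma_{j+1}$, and that this cell lies in the guard of an $a_{j+1}$-transition from $loc(u_j)$. So $\gamma$ exists and is a witness. The guard of $\sigma$ contains $\gamma$, hence its whole cell, and hence $\gamma_{j+1}$. Since the run is maximal, $u_j\sigma\notin E$.

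For the second claim, put $u=u_i\sigma_{i+1}$. As $\alpha(i)=\alpha(0)\ne\bot$, some timed word satisfies $u_iv_i$. The guard of $\sigma_{i+1}$ contains the cell of $\gamma_{i+1}$, so the same timed word satisfies $uv_{i+1}$. Thus $val(u,v_{i+1})=\alpha(i)$.

Suppose that $u_{i+1}$ covers $u$. Then $u_{i+1}v_{i+1}$ is satisfiable by Proposition 1(d), and $loc(u_{i+1})=loc(u)$. Therefore $\alpha(i+1)=val(u,v_{i+1})=\alpha(i)$, a contradiction. □

**Theorem 3.** *Let $D$ be any EDERA that accepts the target language, and let $z=z(D)$. Then $PL^*_z$ returns an equivalent EDERA in time polynomial in $z$, $s$, $m$ and $\log K$. Every hypothesis is an EDERA with at most $z$ locations. The algorithm asks at most $sz^2+1$ equivalence queries and*

$$O\big(sz(s\log K+z\log m)\big)$$

*membership queries.*

**Proof.** Let $d\le s$ be the largest number of transitions leaving a location of $D$. A word is appended to $U$ only after its pointer has visited every element of $U$. By Lemma 11, none of these elements covers it. So $U$ is always an exploration, which gives $|U|\le z$ and $|E|\le dz$. As in Section 4.3, $E\subseteq S$ implies that $H$ is an EDERA.

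Each counterexample creates a pointer or moves one, and each pointer moves at most $z-1$ times. Hence there are at most $dz^2$ counterexamples. Each needs $O(\log m)$ values of $\alpha$, and each value costs at most one membership query. In addition there are at most $dz$ calls of $\mathit{extend}$, each with $O(s\log K)$ tests. All words have length at most $z+m$, which gives the time bound. □

The automaton of Example 10 is thus learned with $O(\log K+\log m)$ queries, although its sharply guarded form has $K+1$ locations. Running the two algorithms in alternation until one stops learns every EDERA in time polynomial in $\min(n,z)$, $s$, $m$ and $\log K$.

## 6. Learning separated automata

If transitions compete, a membership query no longer implements a test, because an accepted valuation may belong to another transition. Separation lets the Assistant detect this. The parameters $n$, $e$ and $z$ are defined as before.

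**Theorem 4.** *Let $D$ be a separated DERA with at most $d$ transitions leaving each location, and let $z=z(D)$.*

(a) *$PL^*_{sg}$ learns $D$ in time polynomial in $e$, $s$, $m$ and $K$, with at most $e+n$ equivalence queries and $O(es^2K(\log K+mn+m\log m))$ membership queries.*

(b) *$PL^*_z$ learns $D$ in time polynomial in $d$, $z$, $s$, $m$ and $K$, with at most $dz^2+1$ equivalence queries and $O(dz(s^2K\log K+z\log m))$ membership queries.*

*The hypotheses are separated DERAs with at most $n$ and $z$ locations, respectively.*

**Proof.** The proofs of Theorems 1 and 3 count queries and tests in terms of $e$ and $d$. These counts hold for every separated DERA. It remains to implement a test with $O(sK)$ membership queries.

Let $u$, $a$, $\gamma$, $Z$ and $F$ be as in Section 4.2, and let $\beta\in Z$. The segment from $\gamma$ to $\beta$ lies in $Z$. By Lemma 4(b), the convex set $F$ is the component of $\gamma$ in the set of witnesses. So $\beta\in F$ exactly when every point of the segment is a witness.

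Each clock is monotone along the segment, so the segment meets at most $s(2K+1)+1$ cells. They are found by intersecting it with the hyperplanes $x_b=c$ for $0\le c\le K$. Whether a point of $Z$ is a witness depends only on its cell. One membership query for each of these cells therefore decides the test. □

Disjoint closed sets are separated, so Theorem 4 covers every DERA with non-strict guards in which all locations accept. The algorithm $TL^*_s$ of [11] also applies to these automata, but its canonical automaton has cells as guards. For the language of all timed words, that automaton has at least $\binom{s+K}{s}$ transitions, whereas $n=1$ and $e=s$.

## 7. Conclusion

We have shown that EDERAs can be learned in time polynomial in the size of their minimal sharply guarded form and the length of the counterexamples, for any number of clocks and with constants in binary. The bound (1) of [11] is replaced by

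$$O\big(ns^2(\log K+mn+m\log m)\big).$$

The dependence on $K$ is optimal, and the increase from $n$ to about $ns$ equivalence queries is necessary. The parameter $n$ can also be replaced by the size of a zone exploration with subsumption.

Both $n$ and $z$ can exceed the number of locations of a smallest EDERA, and we do not claim polynomial time in that number. We leave open whether separated automata can be learned in time polynomial in $\log K$, and whether the results extend to automata with non-accepting locations.

## References

[1] R. Alur, D. Dill, A theory of timed automata, Theoretical Computer Science 126 (1994) 183–235.

[2] R. Alur, L. Fix, T. Henzinger, Event-clock automata: a determinizable class of timed automata, Theoretical Computer Science 211 (1999) 253–273.

[3] J. An, M. Chen, B. Zhan, N. Zhan, M. Zhang, Learning one-clock timed automata, in: Proc. TACAS, 2020. arXiv:1910.10680.

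[4] D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987) 87–106.

[5] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[6] G. Argyros, L. D'Antoni, The learnability of symbolic automata, in: Proc. CAV, 2018.

[7] A. Birkendorf, A. Böker, H.U. Simon, Learning deterministic finite automata from smallest counterexamples, SIAM Journal on Discrete Mathematics 13 (2000) 465–491.

[8] V. Bruyère, B. Garhewal, G.A. Pérez, G. Staquet, F.W. Vaandrager, Active learning of Mealy machines with timers, 2024. arXiv:2403.02019.

[9] D.L. Dill, Timing assumptions and verification of finite-state concurrent systems, in: Automatic Verification Methods for Finite State Systems, 1989, pp. 197–212.

[10] K. Doveri, P. Ganty, B. Srivathsan, A Myhill-Nerode characterization and active learning for one-clock timed automata, 2026. arXiv:2601.15104.

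[11] O. Grinchtein, B. Jonsson, M. Leucker, Learning of event-recording automata, Theoretical Computer Science 411 (2010) 4029–4054.

[12] O. Grinchtein, B. Jonsson, P. Pettersson, Inference of event-recording automata using timed decision trees, in: Proc. CONCUR, LNCS 4137, 2006, pp. 435–449.

[13] L. Henry, T. Jéron, N. Markey, Active learning of timed automata with unobservable resets, in: Proc. FORMATS, 2020. arXiv:2007.01637.

[14] F. Herbreteau, D. Kini, B. Srivathsan, I. Walukiewicz, Using non-convex approximations for efficient analysis of timed automata, in: Proc. FSTTCS, 2011.

[15] S.-W. Lin, É. André, J.S. Dong, J. Sun, Y. Liu, An efficient algorithm for learning event-recording automata, in: Proc. ATVA, 2011.

[16] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2 (1988) 285–318.

[17] A. Majumdar, S. Mukherjee, J.-F. Raskin, Greybox learning of languages recognizable by event-recording automata, in: Proc. ATVA, 2024. arXiv:2408.12551.

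[18] I.-E. Mens, O. Maler, Learning regular languages over large ordered alphabets, Logical Methods in Computer Science 11 (3) (2015). arXiv:1506.00482.

[19] R.L. Rivest, R.E. Schapire, Inference of finite automata using homing sequences, Information and Computation 103 (1993) 299–347.

[20] Y. Teng, M. Zhang, J. An, Learning deterministic multi-clock timed automata, in: Proc. HSCC, 2024. arXiv:2404.07823.

[21] M. Waga, Active learning of deterministic timed automata with Myhill-Nerode style characterization, in: Proc. CAV, 2023. arXiv:2305.17742.
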